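\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}

\title[Approximate decomposability of positive maps]{Approximate decomposability of positive maps, with applications to entanglement detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Positive maps need not be decomposable, and Collins, Hayden and Nechita showed that random ones can detect entanglement which partial transposition misses. We prove a dimension-free bound on the failure of decomposability. Every unital positive map from the $n\times n$ matrices to a $C^*$-algebra is the sum of a decomposable map and a map $\Theta$ satisfying $\sum_{ij}\Theta(E_{ij})^*\Theta(E_{ij})\leq 144\,\Theta(1)\leq 144$. For the original map, the same sum can be as large as $n$. For $k\geq2$, a unital $k$-positive map is completely positive up to a remainder of the same kind, with constant $6/k$.

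We deduce that the PPT condition, with a quantitative margin, implies separability in an explicit neighborhood of the maximally mixed state, whose radius has the optimal order. We also show that, for random induced states on $\CC^n\otimes\CC^n$, no positive map chosen independently of the state and with output dimension $e^{o(n^2)}$ has a better detection threshold than the transposition. When one factor has fixed dimension and the other grows, a free probability argument gives the same conclusion for all maps of fixed output dimension on the small factor, even those that depend on the state.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A bipartite quantum state is entangled exactly when some positive map, applied to one of the two factors, turns it into a matrix with a negative eigenvalue \cite{hhh}. We then say that the map \emph{detects} the state. The basic example is the transposition $\top$, and the states it does not detect are called PPT. A map is \emph{decomposable} if it has the form $\Psi_1+\Psi_2\circ\top$ with $\Psi_1,\Psi_2$ completely positive. Such a map detects no PPT state.

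Write $\M_n$ for the algebra of $n\times n$ complex matrices. Positive maps $\M_n\to\M_m$ are decomposable when $nm\leq6$ \cite{sto,wor}, but this fails for $\M_3\to\M_3$ and for $\M_2\to\M_4$ \cite{cho,wor}. In high dimension the gap is wide by the usual measures. Decomposable maps occupy a vanishing fraction of the volume of positive maps \cite{swz}, and a PPT state can be almost perfectly distinguishable from all separable states \cite{bs}.

Collins, Hayden and Nechita \cite{chn} explored this gap with random matrices. Let $G$ be a GUE matrix in $\M_n\otimes\M_d$, with $n$ fixed and $d\to\infty$. The matrix $2-\alpha G$ is PPT for $0<\alpha<1$, and they constructed a positive map that detects it when $\alpha>4/\sqrt n$. Their map is built from the same Gaussian variables as the state, and its output dimension is $d$. They also proved separability for $\alpha$ below a constant multiple of $1/\sqrt n$. They pointed out that this goes far beyond the Gurvits--Barnum ball \cite{gb}, but only in most directions. Two questions arise. Can a positive map outperform the transposition on random states without being tailored to them? And which deterministic property of a direction accounts for the larger radius of separability?

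We answer both by means of a structure theorem for arbitrary positive maps, proved in Section \ref{sec:decomposition}. Here $E_{ij}$ are the matrix units of $\M_n$, and scalars stand for multiples of the identity. Put
$$\kappa_1=144,\qquad \kappa_k=6/k\quad(k\geq2).$$

\begin{theorem}\label{thm:main}
Let $\A$ be a unital $C^*$-algebra and let $\Phi:\M_n\to\A$ be unital and $k$-positive. Then $\Phi=\Psi+\Theta$, where $\Psi:\M_n\to\A$ is decomposable if $k=1$ and completely positive if $k\geq2$, and
\begin{equation}\label{eq:main}
\sum_{i,j=1}^n\Theta(E_{ij})^*\Theta(E_{ij})\leq\kappa_k\,\Theta(1)\leq\kappa_k .
\end{equation}
\end{theorem}

The order $1/k$ of the constant is optimal. To see what \eqref{eq:main} means for $k=1$, let $\A$ act on a Hilbert space and let $U\in\M_n$ be a Haar unitary. Then
$$\E\,\|\Phi(U)\xi-\Psi(U)\xi\|^2\leq 144/n\qquad\text{for every unit vector }\xi,$$
whereas $\|\Phi(U)\xi\|=1$ when $\Phi$ is the identity or the transposition. The closest earlier result we know is St\o rmer's theorem that positive maps are \emph{locally} decomposable \cite{sto}. It provides, for each vector $\xi$, a decomposable map that agrees with $\Phi$ at $\xi$. In Theorem \ref{thm:main} the agreement is approximate, but one map $\Psi$ serves for all vectors. This uniformity is what allows us to tensor with a second system.

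Our first application is a deterministic separability criterion. For self-adjoint $X\in\M_n\otimes\M_d$ with partial transpose $X^\Gamma$, define
$$\ell(X)=\min\{\lmin(X),\lmin(X^\Gamma)\},\qquad
\nu_m(X)=\max_{1\leq \rk p\leq m}\frac{\|(1\otimes p)X(1\otimes p)\|_2}{\sqrt{\rk p}},$$
where $p$ runs over orthogonal projections in $\M_d$ and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Thus $X$ is positive and PPT if and only if $\ell(X)\geq0$.

\begin{theorem}\label{thm:sep}
Let $\Delta\in\M_n\otimes\M_d$ be self-adjoint, let $k\geq1$, and assume that $\delta:=\kappa_k\,\nu_d(\Delta)^2\leq1/2$.
\begin{enumerate}
\item If $k=1$ and $\ell(1+\Delta)\geq\delta$, then $1+\Delta$ is separable.
\item If $k\geq2$ and $1+\Delta\geq\delta$, then $1+\Delta$ has Schmidt number at most $k$.
\end{enumerate}
\end{theorem}

The Gurvits--Barnum criterion asks for $\|\Delta\|_2\leq1$. Suppose that the partial trace of $\Delta^2$ over $\CC^n$ is a scalar, as it is for Bell-diagonal matrices. Then $\nu_d(\Delta)^2=\|\Delta\|_2^2/d$, and Theorem \ref{thm:sep}(1) applies up to $\|\Delta\|_2=\sqrt{d/288}$. The states of \cite{chn} show that the bound on $\nu_d$ is optimal up to a constant factor. We also show by an example that the margin $\delta$ cannot be replaced by zero.

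Our second application concerns random states. A \emph{random induced state} on $\CC^n\otimes\CC^d$ with parameter $s$ is the partial trace of a uniformly distributed pure state on $\CC^n\otimes\CC^d\otimes\CC^s$. Assume that $s/(nd)\to c$. The transposition detects the state with high probability when $c$ is below a threshold, and fails above it. The threshold is $4$ when $n=d\to\infty$ \cite{aub}, and it is
$$c_n=2+2\sqrt{1-n^{-2}}$$
when $n\geq2$ is fixed and $d\to\infty$ \cite{bn}.

\begin{theorem}\label{thm:induced}
Let $\rho$ be a random induced state with $s/(nd)\to c$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item Let $n=d\to\infty$ and $c>4$. Given deterministic positive maps $\Phi_n:\M_n\to\M_{m_n}$ with $\log m_n=o(n^2)$, the map $\Phi_n$ does not detect $\rho$.
\item Let $n\geq2$ be fixed, $d\to\infty$ and $c>c_n$. Given deterministic positive maps $\Phi_d:\M_d\to\M_{m_d}$ with $\log m_d=o(d)$, the map $\Phi_d$, applied to the second factor, does not detect $\rho$.
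\item Let $n\geq2$ and $m$ be fixed, $d\to\infty$ and $c>c_n$. No positive map $\M_n\to\M_m$ detects $\rho$.
\end{enumerate}
\end{theorem}

In case (1) the state is entangled with high probability, and it remains so until $s$ is at least of order $n^3$ \cite{asy}. The first two statements come from an estimate for unitarily invariant ensembles with arbitrary spectrum, Theorem \ref{thm:invariant}. We also determine the smallest output dimension of a map on $\M_n$ that detects the states of \cite{chn}: for fixed $\alpha$ and large fixed $n$, it is of order $d/n$ as $d\to\infty$ (Corollary \ref{cor:output}).

Earlier work computed thresholds one criterion at a time, see for instance \cite{aub,bn,jln}, and \cite{anv,nec} for general spectra. Lancien and McShane \cite{lm} observe that the most studied criteria all have thresholds of order $n^2$ in the balanced case. Theorem \ref{thm:induced} gives the sharp upper bound for a whole class of criteria. It does not cover the extendibility tests, which are of a different form and can outperform the transposition \cite{lan}. Aubrun and Szarek \cite{as} proved that very many positive maps are needed to detect all robustly entangled states, but their argument does not single out the transposition. Finally, Lee \cite{lee} proved that the positive free maps of \cite{chn} attached to freely infinitely divisible measures are no stronger than the reduction criterion. There the map is free and the state is arbitrary. In our Section \ref{sec:free} the state is free and the map is arbitrary.

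The plan is the following. Section \ref{sec:positive} fixes notation and derives the inequalities for Choi matrices that we need. Theorem \ref{thm:main} is proved in Section \ref{sec:decomposition}, and Theorem \ref{thm:sep}, with the examples showing its limits, in Section \ref{sec:sep}. Section \ref{sec:random} treats unitarily invariant random states. Section \ref{sec:free} handles fixed $n$ by free probability and completes the proof of Theorem \ref{thm:induced}.

\section{Positive maps: notation and basic inequalities}
\label{sec:positive}

Throughout, $n\geq2$ and $\A$ is a unital $C^*$-algebra, represented faithfully on a Hilbert space $\mathcal H$. For $X,Y\in\M_n(\A)$ we write
$$\Tr_nX=\sum_iX_{ii},\qquad (X^\Gamma)_{ij}=X_{ji},\qquad \langle X,Y\rangle_\A=\Tr_n(X^*Y)=\sum_{i,j}X_{ij}^*Y_{ij},$$
and $\|X\|_c=\|\langle X,X\rangle_\A\|^{1/2}$. The map $\Gamma$ commutes with the adjoint and preserves $\Tr_n$.

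We may list the entries of $X$ as a column of height $n^2$. Then $\Gamma$ and the left multiplications $L_A:X\mapsto AX$ become elements of $\M_{n^2}(\A)$. In this picture $\Gamma$ is a self-adjoint unitary and $A\mapsto L_A$ is a $*$-homomorphism. Every $T\in\M_{n^2}(\A)$ satisfies
\begin{equation}\label{eq:module}
\langle TX,TX\rangle_\A\leq\|T\|^2\langle X,X\rangle_\A .
\end{equation}

The Choi matrix of a linear map $\Phi:\M_n\to\A$ is $C=[\Phi(E_{ij})]_{ij}$. The map is completely positive if and only if $C\geq0$, and decomposable if and only if $C=P+Q^\Gamma$ with $P,Q\geq0$. It is unital if and only if $\Tr_nC=1$. It is $k$-positive if $\id_k\otimes\Phi$ is positive.

A self-adjoint $X\in\M_n\otimes\M_d$ has \emph{Schmidt number at most $k$} if it is a sum of matrices $vv^*$ with each $v$ of Schmidt rank at most $k$; the case $k=1$ is separability. This holds if and only if $(\Phi\otimes\id)(X)\geq0$ for all $k$-positive $\Phi:\M_n\to\M_d$ \cite{hhh,th}. In questions of detection we may restrict to unital maps. Indeed, a nonzero positive map takes its values in the corner defined by the support of $\Phi(1)$, and there we can conjugate by $\Phi(1)^{-1/2}$. This does not increase the output dimension.

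\begin{lemma}\label{lem:gamma}
For $X,Y\in\M_n(\A)$ we have $\|(X^*Y)^\Gamma\|\leq\|X\|_c\|Y\|_c$. In particular, $\|P^\Gamma\|\leq\|\Tr_nP\|$ for $P\geq0$.
\end{lemma}

\begin{proof}
For $\xi,\eta\in\mathcal H^n$ we have $\langle\eta,(X^*Y)^\Gamma\xi\rangle=\sum_{i,j,l}\langle X_{lj}\eta_i,Y_{li}\xi_j\rangle$. Apply the Cauchy--Schwarz inequality, noting that $\sum_{i,j,l}\|X_{lj}\eta_i\|^2\leq\|X\|_c^2\|\eta\|^2$, and likewise for $Y$. For the last claim take $X=Y=P^{1/2}$.
\end{proof}

In the next two proofs, $x^1,\dots,x^k$ are independent standard complex Gaussian vectors in $\CC^n$. If $\Phi$ is $k$-positive, then
$$H=[\Phi(x^a(x^b)^*)]_{a,b=1}^k\in\M_k(\A)$$
is positive. We first record some elementary bounds.

\begin{lemma}\label{lem:choi}
Let $C$ be the Choi matrix of a unital $k$-positive map. Then
$$C\geq-1/k,\qquad C^\Gamma\geq-1,\qquad \Tr_n(C^2)\leq n .$$
If $k\geq2$, then also $C^\Gamma\leq1$.
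\end{lemma}

\begin{proof}
Let $\xi\in\mathcal H^n$ and $v_a=\sum_ix^a_i\xi_i$. Wick's formula gives
$$0\leq\E\langle v,Hv\rangle=k^2\langle\xi,C\xi\rangle+k\|\xi\|^2 .$$
This is the first bound. The second is the first, with $k=1$, for the map $\Phi\circ\top$. If $k\geq2$, take instead $v_1=\sum_i\bar x^2_i\xi_i$, $v_2=-\sum_i\bar x^1_i\xi_i$ and $v_a=0$ for $a>2$. Then $\E\langle v,Hv\rangle=2\|\xi\|^2-2\langle\xi,C^\Gamma\xi\rangle$, so $C^\Gamma\leq1$.

Finally, let $(\sigma_a)$ be a Hilbert--Schmidt orthonormal basis of $\M_n$ consisting of self-adjoint matrices. Kadison's inequality \cite{kad} gives
$$\Tr_n(C^2)=\sum_a\Phi(\sigma_a)^2\leq\Phi\Big(\sum_a\sigma_a^2\Big)=n .\qedhere$$
\end{proof}

We now test $H$ against polynomials of degree two. Averaging a positive form against squares of polynomials is a familiar device, see for example \cite{ff}. What matters here is that the third moment of the Gaussian variables below has exactly two terms, one involving $C$ and the other $C^\Gamma$.

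\begin{proposition}\label{prop:quadratic}
Let $C$ be the Choi matrix of a unital $k$-positive map. For every $W\in\M_n(\A)$,
$$\langle C,W\rangle_\A+\langle W,C\rangle_\A\leq1+\langle W,CW\rangle_\A+\frac1{k^2}\langle W^\Gamma,C^\Gamma W^\Gamma\rangle_\A+\frac1k\langle W,W\rangle_\A .$$
\end{proposition}

\begin{proof}
For $X\in\M_n(\A)$ define a centered random element of $\M_k(\A)$ by
$$\widehat X_{ab}=\sum_{i,j}(x^a_i\bar x^b_j-\delta_{ab}\delta_{ij})X_{ij}.$$
Then $(\widehat X)^*=\widehat{X^*}$ and $H=1+\widehat C$. Because of the centering, Wick's formula for a product of such elements involves only permutations without fixed points. There is one for two factors, and there are two for three factors. Hence
\begin{align*}
\tfrac1k\,\E\Tr_k(\widehat X\widehat Y)&=k\Tr_n(XY),\\
\tfrac1k\,\E\Tr_k(\widehat X\widehat Y\widehat Z)&=k^2\sum_{i,j,l}X_{ij}Y_{jl}Z_{li}+\sum_{i,j,l}X_{ij}Y_{li}Z_{jl}
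=k^2\Tr_n(XYZ)+\Tr_n(X^\Gamma Y^\Gamma Z^\Gamma).
\end{align*}
The claim follows by expanding
$$\tfrac1k\,\E\Tr_k\big[(1-\widehat W/k)^*(1+\widehat C)(1-\widehat W/k)\big]\geq0 .\qedhere$$
\end{proof}

\section{The decomposition theorem}
\label{sec:decomposition}

Let $C$ be the Choi matrix of $\Phi$. To prove Theorem \ref{thm:main} we must find $P,Q\geq0$, with $Q=0$ if $k\geq2$, such that
\begin{equation}\label{eq:goal}
D=C-P-Q^\Gamma\quad\text{satisfies}\quad\Tr_n(D^2)\leq\kappa_k\Tr_nD .
\end{equation}
The second inequality in \eqref{eq:main} is then automatic, since $\Tr_nD=1-\Tr_n(P+Q)$.

\subsection{The case $k\geq2$}

Functional calculus suffices here. Put $b=3/k$. By Lemma \ref{lem:choi}, $C+b$ is positive and invertible. Define
$$W=(C+b)^{-1}C,\qquad P=CW=W(C+b)W\geq0,\qquad D=C-P=bW .$$
Since $C^\Gamma\leq1$ and $k^{-2}+k^{-1}\leq b/2$, Proposition \ref{prop:quadratic} gives
$$2\Tr_nP\leq1+\Tr_n\big(W(C+b/2)W\big)=1+\Tr_nP-\tfrac b2\Tr_n(W^2).$$
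Thus $\frac b2\Tr_n(W^2)\leq\Tr_nD$, that is, $\Tr_n(D^2)\leq2b\Tr_nD$. This is \eqref{eq:goal}.

\subsection{The case of positive maps}

For $k=1$, both $C$ and $C^\Gamma$ may have eigenvalues of order $n$, and the two matrices $P$ and $Q$ have to be found together. We do this by iteration. A first guess $(P,Q)$ lets us remove the contribution of $Q$ from $C$ and that of $P$ from $C^\Gamma$. Solving one linear equation then produces a better guess.

For $r\geq0$ put $e(r)=4+2r+r^2/24$. Call a pair $(P,Q)$ \emph{$r$-admissible} if $P,Q\geq0$, $\Tr_n(P+Q)\leq1$, and $D=C-P-Q^\Gamma$ satisfies
$$\|D\|_c\leq\frac{2r+4}3,\qquad \|D\|\leq e(r),\qquad\|D^\Gamma\|\leq e(r).$$

\begin{proposition}\label{prop:step}
Let $(P,Q)$ be $r$-admissible and put
$$r'=9+\frac{r+24}{14}+\frac{2r+4}9 .$$
Then there is an $r'$-admissible pair $(P',Q')$ whose remainder $D'=C-P'-(Q')^\Gamma$ satisfies
\begin{equation}\label{eq:step}
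\Tr_n(D'^2)\leq\Big(\frac{2r'+4}3\Big)^2\Tr_nD' .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the new pair.} Set
$$A=C-Q^\Gamma+2=P+D+2,\qquad B=C^\Gamma-P^\Gamma+2=Q+D^\Gamma+2 .$$
Lemma \ref{lem:gamma} gives $\|P^\Gamma\|,\|Q^\Gamma\|\leq1$. Together with Lemma \ref{lem:choi}, this shows that
\begin{equation}\label{eq:AB}
A\geq C+1\geq0,\qquad B\geq C^\Gamma+1\geq0 .
\end{equation}
Therefore $T=L_A+\Gamma L_B\Gamma+4$ is a positive invertible element of $\M_{n^2}(\A)$. Let $W=T^{-1}C$, so that
\begin{equation}\label{eq:W}
AW+(BW^\Gamma)^\Gamma+4W=C ,
\end{equation}
and define
$$P'=W^*AW\geq0,\qquad Q'=(W^\Gamma)^*BW^\Gamma\geq0 .$$
The construction is symmetric under the exchange of $(C,P,Q,A,B,W)$ with $(C^\Gamma,Q,P,B,A,W^\Gamma)$.

\smallskip
\emph{Step 2: the trace bound.} Equation \eqref{eq:W} gives
$$\langle W,C\rangle_\A=\langle C,W\rangle_\A=\Tr_n(P'+Q')+4\langle W,W\rangle_\A .$$
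By \eqref{eq:AB}, the right-hand side in Proposition \ref{prop:quadratic} is at most $1+\Tr_n(P'+Q')-\langle W,W\rangle_\A$. Hence
\begin{equation}\label{eq:trace}
\Tr_n(P'+Q')+9\langle W,W\rangle_\A\leq1 .
\end{equation}
In particular, $\Tr_n(P'+Q')\leq1$, $\|W\|_c\leq1/3$ and $9\langle W,W\rangle_\A\leq\Tr_nD'$.

\smallskip
\emph{Step 3: the transposed term in \eqref{eq:W}.} Write $(BW^\Gamma)^\Gamma=Z+2W$, where
$$Z=(QW^\Gamma)^\Gamma+(D^\Gamma W^\Gamma)^\Gamma .$$
Since $Q\leq B+e(r)$ and $e(r)\leq(r+24)^2/24$, inequality \eqref{eq:trace} yields
$$\langle W^\Gamma,QW^\Gamma\rangle_\A\leq\Tr_nQ'+e(r)\langle W,W\rangle_\A\leq\max\Big\{1,\frac{e(r)}9\Big\}\leq\Big(\frac{r+24}{14}\Big)^2 .$$
The matrix $D^\Gamma$ is self-adjoint, so Lemma \ref{lem:gamma} applies to both terms of $Z$:
$$\|Z\|\leq\|Q^{1/2}\|_c\,\|Q^{1/2}W^\Gamma\|_c+\|D\|_c\|W\|_c\leq\frac{r+24}{14}+\frac{2r+4}9=r'-9 .$$

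\smallskip
\emph{Step 4: $W$ is close to $1$ where $A$ is large.} Equation \eqref{eq:W} reads $(A+6)W=C-Z$. Thus
$$1-W=(A+6)^{-1}R,\qquad R=8-Q^\Gamma+Z,\qquad\|R\|\leq r' .$$
For $a\geq0$ we have $a/(a+6)\leq1$ and $a/(a+6)^2\leq1/24$. It follows that
\begin{equation}\label{eq:close}
\|A(1-W)\|\leq r',\qquad\|(1-W)^*A(1-W)\|\leq r'^2/24 .
\end{equation}
By symmetry, the same bounds hold with $B$ and $W^\Gamma$ in place of $A$ and $W$.

\smallskip
\emph{Step 5: the new remainder.} Subtracting $P'+(Q')^\Gamma$ from \eqref{eq:W}, we get
$$D'=(1-W)^*AW+\big((1-W^\Gamma)^*BW^\Gamma\big)^\Gamma+4W=T'W,$$
where $T'=L_{(1-W)^*A}+\Gamma L_{(1-W^\Gamma)^*B}\Gamma+4$. By \eqref{eq:close}, $\|T'\|\leq2r'+4$. Now \eqref{eq:module} and Step 2 give \eqref{eq:step}. Since $\Tr_nD'\leq1$, they also give $\|D'\|_c\leq(2r'+4)/3$.

For the operator norm, use the identity
$$D'=(Q^\Gamma-2)+A(1-W)+(1-W)^*A-(1-W)^*A(1-W)-(Q')^\Gamma .$$
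By \eqref{eq:close} and Lemma \ref{lem:gamma}, $\|D'\|\leq3+2r'+r'^2/24+1=e(r')$. The bound for $(D')^\Gamma$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k=1$]
The pair $(0,0)$ is $r$-admissible for large $r$. The map $r\mapsto r'$ is affine with slope $1/14+2/9<1$, and it sends $16$ to $13+20/7<16$. Its fixed point is therefore less than $16$. After finitely many applications of Proposition \ref{prop:step} we have $r'\leq16$, and then \eqref{eq:step} gives \eqref{eq:goal} with constant $12^2$.
\end{proof}

The proof also gives $\|D\|\leq e(16)<47$, and hence $\|C-P\|\leq48$. This has an operational meaning: a decoder that is merely positive recovers entanglement hardly better than a physical one. Let $\omega=n^{-1/2}\sum_ie_i\otimes e_i$.

\begin{corollary}
For every positive trace-preserving map $\Lambda:\M_m\to\M_n$ there is a quantum channel $\widetilde\Lambda:\M_m\to\M_n$ such that, for all states $\rho$ on $\CC^n\otimes\CC^m$,
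$$\langle\omega,(\id\otimes\Lambda)(\rho)\,\omega\rangle\leq\langle\omega,(\id\otimes\widetilde\Lambda)(\rho)\,\omega\rangle+48/n .$$
\end{corollary}

\begin{proof}
The left-hand side is $\Tr(\rho C)/n$, where $C$ is the Choi matrix of the unital map $\Lambda^*$. Let $\widetilde\Lambda^*$ be the unital completely positive map with Choi matrix $\widetilde P=P+n^{-1}\,1\otimes(1-\Tr_nP)$. Then $C\leq\widetilde P+48$.
\end{proof}

\section{Separability near the maximally mixed state}
\label{sec:sep}

\subsection{The criterion}

We first bound the effect of the remainder on a bipartite matrix. The splitting into a maximum and a minimum used below is borrowed from Pisier's work on row and column norms \cite{pis}.

\begin{lemma}\label{lem:nu}
Let $\Theta:\M_n\to\M_m$ have a self-adjoint Choi matrix $D$, and let $X\in\M_n\otimes\M_d$ be self-adjoint. For every unit vector $\psi\in\CC^m\otimes\CC^d$,
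$$|\langle\psi,(\Theta\otimes\id)(X)\psi\rangle|^2\leq2\,\nu_m(X)^2\,\langle\psi,(\Tr_n(D^2)\otimes1)\psi\rangle .$$
\end{lemma}

\begin{proof}
Let $\psi=\sum_at_a\,u_a\otimes f_a$ be a Schmidt decomposition; it has at most $m$ terms. Then
$$\langle\psi,(\Theta\otimes\id)(X)\psi\rangle=\sum_{i,j,a,b}\max(t_a,t_b)\langle u_a,D_{ij}u_b\rangle\cdot\min(t_a,t_b)\langle f_a,X_{ij}f_b\rangle .$$
We apply the Cauchy--Schwarz inequality. From $\max(t_a,t_b)^2\leq t_a^2+t_b^2$ and $D_{ij}^*=D_{ji}$ we get
$$\sum_{i,j,a,b}\max(t_a,t_b)^2|\langle u_a,D_{ij}u_b\rangle|^2\leq2\sum_bt_b^2\langle u_b,\Tr_n(D^2)u_b\rangle=2\langle\psi,(\Tr_n(D^2)\otimes1)\psi\rangle .$$
For $y>0$ let $p_y$ be the projection onto the span of the $f_a$ with $t_a^2>y$. Then
$$\sum_{i,j,a,b}\min(t_a,t_b)^2|\langle f_a,X_{ij}f_b\rangle|^2=\int_0^\infty\|(1\otimes p_y)X(1\otimes p_y)\|_2^2\,dy\leq\nu_m(X)^2\int_0^\infty\rk p_y\,dy ,$$
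and the last integral is $\sum_at_a^2=1$.
\end{proof}

\begin{proposition}\label{prop:margin}
Let $\Phi:\M_n\to\M_m$ be unital and $k$-positive, and let $X=1+\Delta\in\M_n\otimes\M_d$ be self-adjoint. Put $\lambda=\ell(X)$ if $k=1$, and $\lambda=\lmin(X)$ if $k\geq2$. Then
$$(\Phi\otimes\id)(X)\geq\min\{\lambda,1/2\}-\kappa_k\,\nu_m(\Delta)^2 .$$
\end{proposition}

\begin{proof}
Write $\Phi=\Psi+\Theta$ as in Theorem \ref{thm:main}, and let $\varepsilon=\min\{\lambda,1/2\}$. By the choice of $\lambda$, we have $(\Psi\otimes\id)(X-\varepsilon)\geq0$. For a unit vector $\psi$ put $y=\langle\psi,(\Theta(1)\otimes1)\psi\rangle\in[0,1]$. Lemma \ref{lem:nu} and \eqref{eq:main} give
\begin{align*}
\langle\psi,(\Phi\otimes\id)(X)\psi\rangle&\geq\varepsilon(1-y)+y-\nu_m(\Delta)\sqrt{2\kappa_ky}\\
&\geq\varepsilon+\frac y2-\nu_m(\Delta)\sqrt{2\kappa_ky}\ \geq\ \varepsilon-\kappa_k\,\nu_m(\Delta)^2 .\qedh\end{align*}
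\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
By Proposition \ref{prop:margin}, $(\Phi\otimes\id)(1+\Delta)\geq0$ for every unital $k$-positive map $\Phi:\M_n\to\M_m$ with $m\leq d$. The duality recalled in Section \ref{sec:positive} concludes the proof.
\end{proof}

The hypothesis can be checked without optimizing over projections, because
\begin{equation}\label{eq:nu-c}
\nu_d(\Delta)^2\leq\|\Tr_n(\Delta^2)\| .
\end{equation}
Indeed, $\|(1\otimes p)\Delta(1\otimes p)\|_2^2\leq\Tr(p\Tr_n(\Delta^2))$.

\subsection{Examples}

\subsubsection{Shifted GUE matrices}

We normalize the GUE so that $G\in\M_N$ is $N^{-1/2}$ times a standard Gaussian vector in the real Hilbert space of self-adjoint matrices. For $N=nd$ we can write
\begin{equation}\label{eq:gue}
G=n^{-1/2}\sum_{a=1}^{n^2}\sigma_a\otimes G_a,
\end{equation}
where $(\sigma_a)$ is a self-adjoint orthonormal basis of $\M_n$ and the $G_a\in\M_d$ are independent GUE matrices. The matrix $G^\Gamma$ has the same law as $G$.

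Fix $n$ and let $d\to\infty$. Then $\ell(1-\alpha G/2)\to1-\alpha$. Strong convergence \cite{ht05} also gives $\|\Tr_n(G^2)\|\to(n+1)^2/n$, since $\sum_aG_a^2$ converges to a free Poisson element of rate $n^2$. It is proved in \cite[Section 5.1]{chn} that $1-\alpha G/2$ has Schmidt number greater than $k$, with high probability, when $4\sqrt{k/n}<\alpha<1$.

Suppose that Theorem \ref{thm:sep} holds in all dimensions with some constant $\kappa$ in place of $\kappa_k$. Take $n>64k$ and let $\alpha$ decrease to $4\sqrt{k/n}$. By \eqref{eq:nu-c} we must have $4k\kappa(1+1/n)^2\geq1/2$, and hence $\kappa\geq1/(8k)$. The constants in Theorems \ref{thm:main} and \ref{thm:sep} therefore have the optimal order.

\subsubsection{The margin is necessary}

The next example uses the range criterion \cite{hor}.

\begin{proposition}
For every $n\geq3$ there are an integer $d$ and a projection $\Pi\in\M_n\otimes\M_d$ with $\nu_d(\Pi)^2\leq2/(n-1)$ such that $1-\Pi$ is PPT and entangled.
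\end{proposition}

\begin{proof}
Let $\CC^d=(\CC^n\otimes\Lambda^2\CC^n)\oplus\CC\xi$, where $\xi$ and the $e_i\wedge e_j$ with $i\neq j$ are unit vectors. Put $\gamma=\sqrt{2/n}$ and
$$\psi_{ab}=\sum_ie_i\otimes\big(e_a\otimes(e_i\wedge e_b)\big)+\gamma\,\delta_{ab}\,e_a\otimes\xi,\qquad1\leq a,b\leq n .$$
These vectors are orthogonal, their squared norms are at least $n-1$, and $\sum_{a,b}\Tr_n(\psi_{ab}\psi_{ab}^*)=2$. The projection $\Pi$ onto their span thus satisfies $\Tr_n\Pi\leq2/(n-1)\leq1$. The bound on $\nu_d$ follows from \eqref{eq:nu-c}, and $1-\Pi$ is PPT by Lemma \ref{lem:gamma}.

Let $x\otimes y$, with $x\neq0$, lie in the range of $1-\Pi$. Since $\bar x\wedge\bar x=0$, we have for each $a$
$$0=\sum_b\bar x_b\langle x\otimes y,\psi_{ab}\rangle=\gamma\,\bar x_a^2\,\langle y,\xi\rangle .$$
Hence $y\perp\xi$. If $1-\Pi$ were separable, $\xi$ would belong to the kernel of $\Tr_n(1-\Pi)$. But $\Tr_n(1-\Pi)\geq n-1$.
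\end{proof}

\section{Unitarily invariant random states}
\label{sec:random}

For a unital positive map $\Phi$ on $\M_n$ and a self-adjoint $X\in\M_n\otimes\M_d$, we measure the advantage of $\Phi$ over the PPT test by
$$\eta_\Phi(X)=\max\big\{0,\ \ell(X)-\lmin\big((\Phi\otimes\id)(X)\big)\big\}.$$
If $\Phi$ detects $X$, then $\eta_\Phi(X)>\ell(X)$. In this section $K$ denotes an absolute constant, which may change from line to line.

\begin{theorem}\label{thm:invariant}
Let $X\in\M_n\otimes\M_d$ be a random self-adjoint matrix whose law is invariant under conjugation by all unitaries of $\CC^n\otimes\CC^d$.
\begin{enumerate}
\item For every deterministic unital positive map $\Phi:\M_n\to\M_m$,
$$\E\,\eta_\Phi(X)\leq K\,\E\|X\|\,\sqrt{\frac1n+\frac{\log m}{nd}} .$$
\item With the supremum taken over all unital positive maps $\Phi:\M_n\to\M_m$,
$$\E\sup_\Phi\eta_\Phi(X)\leq K\,\E\|X\|\,\sqrt{\frac1n+\frac{nm}d} .$$
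\end{enumerate}
\end{theorem}

\subsection{Two Gaussian estimates}

Write $X_0$ for the traceless part of a matrix $X$. The following comparison is a form of the majorization argument of \cite{asy}.

\begin{lemma}\label{lem:compare}
Let $N\geq2$, and let $F$ be a seminorm on the self-adjoint part of $\M_N$. If $X$ is a unitarily invariant random self-adjoint matrix and $G$ is a GUE matrix, then
$$\E F(X_0)\leq K\,\E\|X\|\,\E F(G).$$
\end{lemma}

\begin{proof}
Let $U$ be a Haar unitary and put $\varphi(y)=\E F\big((U\operatorname{diag}(y)U^*)_0\big)$. This is a permutation-invariant seminorm on $\mathbb R^N$ that vanishes on constant vectors. Let $u_j$ be the indicator of the first $j$ coordinates. Since $\varphi(u_j)=\varphi(u_{N-j})$, the maximum $\varphi^*$ of the $\varphi(u_j)$ is attained at some $j$ with $1\leq j\leq N/2$. Considering the vertices of the cube, we obtain $\varphi(y)\leq2\varphi^*\|y\|_\infty$.

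Conversely, let $y$ be nonincreasing with sum zero. Its partial sums $S_i$ form a concave sequence that vanishes at $0$ and $N$ and has maximum $\|y\|_1/2$. As $j\leq N/2$, this gives $S_j/j\geq\|y\|_1/(2N)$. Average $y$ over the permutations that preserve $\{1,\dots,j\}$. The result is a constant vector plus $\theta u_j$, with $\theta\geq S_j/j$. Hence $\varphi(y)\geq\varphi^*\|y\|_1/(2N)$.

Apply the upper bound to the eigenvalues of $X$ and the lower bound to those of $G_0$. The numbers $\E\Tr|G_0|/N$ are positive and converge to $8/(3\pi)$, so they are bounded below. Finally, $\E F(G_0)\leq\E F(G)$ by Jensen's inequality, because $G-G_0$ is centered and independent of $G_0$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $G\in\M_n\otimes\M_d$ be a GUE matrix and $u\geq1$. With probability at least $1-e^{-u^2d}$,
$$\nu_m(G)\leq2\sqrt{nm/d}+12u/\sqrt n .$$
\end{lemma}

\begin{proof}
For contractions $V,V':\CC^r\to\CC^d$ put $f(V,V')=\|(1\otimes V)^*G(1\otimes V')\|_2$. We have $\E f^2\leq nr^2/d$, and $f$ is $1$-Lipschitz in $G$ for the Hilbert--Schmidt norm. By Gaussian concentration,
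$$\mathbb P\big(f>r\sqrt{n/d}+6u\sqrt{r/n}\big)\leq e^{-18u^2dr}.$$
The contractions have a $1/4$-net for the operator norm with at most $9^{2dr}$ elements. By sesquilinearity, the supremum of $f$ is at most twice its maximum over pairs from the net. We conclude by a union bound, since $\sum_{r\geq1}9^{4dr}e^{-18u^2dr}\leq e^{-u^2d}$.
\end{proof}

\subsection{Proof of the estimate}

We use the following case of a theorem of Haagerup and Thorbj\o rnsen \cite[Theorem 3.3]{ht99}. Let $Y_i\in\M_d$ be independent matrices with independent centered complex Gaussian entries of variance $1/d$. Let $a_i\in\M_m$ satisfy $\sum a_i^*a_i\leq1$ and $\sum a_ia_i^*\leq1$. Then $S=\sum a_i\otimes Y_i$ satisfies
$$\E\exp(tS^*S)\leq\exp(4t+4t^2/d)\qquad(0\leq t\leq d/2).$$
Taking $t=d/2$, then the trace, and using Jensen's inequality, we get
\begin{equation}\label{eq:ht}
\E\|S\|^2\leq6+\frac{2\log(md)}d\leq7+\frac{2\log m}d .
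\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:invariant}]
Write $\Phi=\Psi+\Theta$ as in Theorem \ref{thm:main}, and $X=\tau+X_0$ with $\tau=\Tr X/(nd)\geq\ell(X)$. Since $\Psi$ is decomposable,
$$(\Phi\otimes\id)(X)\geq\big(\ell(X)\Psi(1)+\tau\,\Theta(1)\big)\otimes1+(\Theta\otimes\id)(X_0).$$
Now $\Theta(1)\geq0$ and $\Psi(1)+\Theta(1)=1$, so
$$\eta_\Phi(X)\leq\|(\Theta\otimes\id)(X_0)\| .$$

For (1), write a GUE matrix as $G=(Y+Y^*)/\sqrt2$ with $Y=n^{-1/2}\sum E_{ij}\otimes Y_{ij}$ and independent $Y_{ij}$ as above. The matrices $a_{ij}=\Theta(E_{ij})/12$ satisfy both hypotheses of \eqref{eq:ht}, by \eqref{eq:main} and because $a_{ij}^*=a_{ji}$. Therefore
$$\E\|(\Theta\otimes\id)(G)\|\leq12\sqrt{\frac2n}\,\sqrt{7+\frac{2\log m}d},$$
and Lemma \ref{lem:compare} gives (1).

For (2), Lemma \ref{lem:nu} shows that $\eta_\Phi(X)\leq12\sqrt2\,\nu_m(X_0)$ for all $\Phi$ at once. Apply Lemma \ref{lem:compare} to the seminorm $\nu_m$, and integrate the tail bound of Lemma \ref{lem:net}.
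\end{proof}

\subsection{The size of a detector}

We return to the states of \cite{chn}, and now allow the map to depend on the state.

\begin{corollary}\label{cor:output}
For each $\alpha\in(0,1)$ there is $\beta>0$ with the following property. Fix $n\geq1/\beta$, and let $m_*$ be the least $m$ for which some positive map $\M_n\to\M_m$ detects $2-\alpha G$. With probability tending to one as $d\to\infty$,
$$\frac{\beta d}n<m_*\leq\Big\lceil\frac{17d}{\alpha^2n}\Big\rceil .$$
In particular, the compression of $2-\alpha G$ to $\CC^n\otimes V$ is then separable for every subspace $V\subseteq\CC^d$ of dimension at most $\beta d/n$.
\end{corollary}

\begin{proof}
Choose $\beta<\alpha^2/17$ with $144\cdot49\beta<\min\{1-\alpha,1/2\}$. Put $\Delta=-\alpha G/2$ and $m=\lfloor\beta d/n\rfloor$. Lemma \ref{lem:net} gives $\nu_m(\Delta)\leq7\sqrt\beta$ with high probability, and $\ell(1+\Delta)\to1-\alpha$. The lower bound follows from Proposition \ref{prop:margin}. The last assertion follows from the lower bound, because a map that detects a compression also detects the whole matrix.

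For the upper bound, compress to a fixed subspace $V$ of dimension $m'=\lceil17d/(\alpha^2n)\rceil\leq d$. The result is $2-\alpha'G'$, where $G'\in\M_n\otimes\M_{m'}$ is a GUE matrix and $\alpha'=\alpha\sqrt{m'/d}\to\sqrt{17/n}$. This limit lies in $(4/\sqrt n,1)$, so the map $\M_n\to\M_{m'}$ of \cite[Section 5.1]{chn} detects the compression with high probability.
\end{proof}

\section{A free model for fixed $n$}
\label{sec:free}

When $n$ is fixed, Theorem \ref{thm:invariant} leaves an error of order $n^{-1/2}$. We show that for GUE and Wishart matrices, and a fixed output dimension, the thresholds are nevertheless exact.

Let $g_1,\dots,g_n$ be independent $d\times s$ matrices with standard complex Gaussian entries, and let
$$X_d=\frac1s\sum_{i,j}E_{ij}\otimes g_ig_j^* .$$
Then $X_d/\Tr X_d$ is a random induced state with parameter $s$.

\begin{theorem}\label{thm:free}
Fix $n\geq2$ and $m$, and let $d\to\infty$. Let $\Phi$ range over all unital positive maps $\M_n\to\M_m$. Almost surely:
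\begin{enumerate}
\item $\limsup_d\sup_\Phi\|(\Phi\otimes\id)(G)\|\leq2$;
\item if $s/(nd)\to c>c_n$, then $\liminf_d\inf_\Phi\lmin\big((\Phi\otimes\id)(X_d)\big)\geq\frac12(1-c_n/c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use strong asymptotic freeness \cite{ht05,mal} in the following form. Consider finitely many independent GUE matrices and a deterministic projection whose normalized rank converges in $(0,1)$. Almost surely, the spectrum of each self-adjoint polynomial in them, with matrix coefficients of fixed size, converges to the spectrum of the same polynomial in free semicircular elements and a free projection.

The maps $\Phi$ form a compact set, and the norms of $G$ and $X_d$ are almost surely bounded in $d$. By a finite net argument, it is enough to treat one map $\Phi$. Let $C$ be its Choi matrix.

For (1), realize the semicircular elements as $l_a+l_a^*$, where the $l_a$ are isometries with orthogonal ranges. By \eqref{eq:gue} and Lemma \ref{lem:choi}, the limiting norm is at most
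$$2n^{-1/2}\Big\|\sum_a\Phi(\sigma_a)\otimes l_a\Big\|=2n^{-1/2}\|\Tr_n(C^2)\|^{1/2}\leq2 .$$

For (2), put $\gamma=\lim d/s=1/(cn)<1$, and view $g_i$ as the first $d$ rows of an $s\times s$ Gaussian matrix. The limit of $g_i/\sqrt s$ is $pz_i$, where $z_1,\dots,z_n$ are free circular elements and $p$ is a free projection of trace $\gamma$. In the Fock model \cite{shl}, we have $z_i=l_i^*+l_{n+i}$, where
$$l_a^*l_b=\delta_{ab},\qquad l_a^*\,p\,l_b=\gamma\,\delta_{ab}\qquad(1\leq a,b\leq2n).$$
An operator inequality in this model passes to the GNS representation of the vacuum state, which carries the strong limit.

Consider the columns $\mathbf a=(l_jp)_{j=1}^n$ and $\mathbf b=(l_{n+j}^*p)_{j=1}^n$. The limit of $(\Phi\otimes\id)(X_d)$ is
$$Y=(\mathbf a+\mathbf b)^*C(\mathbf a+\mathbf b),$$
an element of the corner with unit $1\otimes p$. For $T\in\M_n(\M_m)$ we have $\mathbf a^*T\mathbf a=\Tr_nT\otimes p$. Moreover $\mathbf b\mathbf b^*=\gamma$, so $\mathbf b^*\mathbf b\leq\gamma p$. For $t>1$ the matrix $C+t$ is positive and invertible. Completing the square, as in Lehner's computation of free norms \cite{leh}, we obtain
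\begin{equation}\label{eq:square}
\begin{aligned}
Y&=\mathbf a^*C\mathbf a+\mathbf a^*C\mathbf b+\mathbf b^*C\mathbf a+\mathbf b^*(C+t)\mathbf b-t\,\mathbf b^*\mathbf b\\
&\geq\Big(1-\gamma t-\Tr_n\big(C^2(C+t)^{-1}\big)\Big)\otimes p .
\end{aligned}
\end{equation}

We claim that the partial trace in \eqref{eq:square} is largest for the transposition, whose Choi matrix has spectrum $\{-1,1\}$. Put $\theta=t^2/((t-1)(t+1)^2)>0$. Then
$$\frac{x^2}{x+t}+\theta\,\frac{(x+1)(x-1)^2}{x+t}=\theta(x^2-1)+\frac{t-x}{t^2-1}.$$
Indeed, this choice of $\theta$ cancels the pole on the left. Both sides are then quadratic polynomials with leading coefficient $\theta$, and they agree at $x=\pm1$. The second term on the left is nonnegative for $x\geq-1$. Using $C\geq-1$, $\Tr_nC=1$ and $\Tr_n(C^2)\leq n$, we conclude that
$$\Tr_n\big(C^2(C+t)^{-1}\big)\leq\frac{nt-1}{t^2-1},$$
with equality for the transposition.

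Choose $t=n+\sqrt{n^2-1}=nc_n/2$. Then $t^2-1=2(nt-1)$, and \eqref{eq:square} gives
$$Y\geq\big(\tfrac12-\gamma t\big)\,1\otimes p=\tfrac12(1-c_n/c)\,1\otimes p .$$
Strong convergence, applied to $Y+1\otimes(1-p)$, proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:induced}]
We may assume that the maps are unital, and replace $\rho$ by $X_d$. This matrix is unitarily invariant and $\E\|X_d\|$ is bounded. Statement (3) follows from Theorem \ref{thm:free}(2), applied to each output dimension up to $m$.

In case (1), we have $\lmin(X_d)\to(1-c^{-1/2})^2$ in probability, and $\lmin(X_d^\Gamma)\to1-2c^{-1/2}$ by \cite{aub}. Thus $\ell(X_d)$ converges to a positive limit. Theorem \ref{thm:invariant}(1) shows that $\eta_{\Phi_n}(X_d)\to0$ in probability, and the claim follows.

In case (2), apply Theorem \ref{thm:free}(2) to the identity and to the transposition. It shows that $\ell(X_d)$ is bounded below by a positive constant with high probability. The partial transposes on the two factors have the same spectrum, so we can use Theorem \ref{thm:invariant}(1) with the factors exchanged. It bounds the expected advantage by a constant multiple of $\sqrt{1/d+(\log m_d)/(nd)}$, which tends to zero.
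\end{proof}

Theorem \ref{thm:free} concerns the semicircular and free Poisson laws. For other spectra and fixed $n$ we have only the approximate statement of Theorem \ref{thm:invariant}, and we leave the exact one open.

\begin{question}
Let $\mathcal N$ be a tracial von Neumann algebra, and let $X\in\M_n\otimes\mathcal N$ be positive, PPT and free from $\M_n\otimes1$. Is $(\Phi\otimes\id)(X)$ positive for every $m$ and every positive map $\Phi:\M_n\to\M_m$?
\end{question}

\end{document}
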